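\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\title{Which Regression Models Survive Block-Wise Missingness and Measurement Errors? An Overlap Threshold for Generic Identification and Sharp Rates for Quantiles and Expectiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
Least squares can be fitted to multimodal data in which no subject has more than two modalities recorded. We determine how far this property extends to other regression models. We assume $K$ active modalities that are missing completely at random, no complete case, and an unknown covariate density bounded above and below on a box. Our regularity conditions cover analytic links, quantiles, expectiles and Huber M-quantiles. We give a necessary and sufficient condition for the coefficients to be identified at generic densities, whatever the sizes of the modalities. The score must be, up to a weight, an exponential polynomial in the linear predictor. With $N$ exponents and total degree $d$, the number of modalities that must be recorded together is $K-\lfloor (K-1-d)/N\rfloor$, minimized over such representations. From this threshold on, root-$n$ estimation is generically possible in fixed dimension, even with Gaussian measurement errors of unknown covariance. Probit, quantile and expectile regression are not identified at any such density. For the last two we find the minimax prediction error over an $l_1$ ball in high dimension. With $r$ modalities recorded together sufficiently often, an $\alpha$-Hölder response density and known error covariance, it has order $r^{-(\alpha+1)}$ for quantiles and $r^{-(\alpha+2)}$ for expectiles.

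\section{Introduction}
Biomedical cohorts combine imaging, genetic, fluid and clinical measurements. Few participants undergo every examination, and each instrument adds its own noise. An analyst may have a thousand subjects and almost no complete case. It then matters which regression models the incomplete subjects can support on their own.

For the linear mean, much is known. Loh and Wainwright \cite{LW} and Datta and Zou \cite{DZ} correct the covariance matrix for noisy or missing predictors. The DISCOM method of Yu et al.\ \cite{Yu} estimates each covariance from the subjects in which it is available, so modalities only have to be recorded in pairs. Risebrow and Berrett \cite{RB} obtain minimax rates for linear regression under block-wise missingness. Baldé, Diakité et al.\ \cite{Adap} introduce AdapDISCOM, which adds modality-specific weights to address measurement errors as well. They propose extending it to generalized linear models, expectiles and M-quantiles.

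Beyond the linear mean, imputation methods rely on a model for the covariates. Ray Choudhury et al.\ \cite{RC} avoid such a model for logistic regression with covariates missing completely at random. For measurement errors, Stefanski \cite{St} and Nakamura \cite{Na} construct corrected scores. Huang and Wang \cite{HW} reweight the logistic score into a sum of exponentials, and Tan \cite{Tan} uses such a score in partially linear models. These constructions show that particular models can be fitted. To our knowledge, the literature does not determine the whole class of scores that can be fitted without complete cases, or the overlap that each one requires.

In this manuscript, we answer both questions under conditions (\textbf{A1})--(\textbf{A3}) below. Our contributions are as follows: (i) a criterion on the score and the missingness pattern whose failure implies non-identification, at every admissible covariate density or, in a boundary case, at generic densities with enough predictors; (ii) an estimator that is root-$n$ consistent in fixed dimension at generic densities when the criterion holds; (iii) an exact overlap threshold, at which that estimator also corrects Gaussian errors of unknown covariance, and whose limiting fraction of the modalities can only be $0,\frac12,\frac23,\frac34,\ldots$ or $1$; and (iv) matching high-dimensional bounds for quantile and expectile regression, under a Hölder condition, a sample size condition and known error covariance.

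The closest classification results concern panel data. Chamberlain \cite{Ch} showed that the logit link is exceptional in binary models with fixed effects, and Davezies et al.\ \cite{DDM} found further exceptional links in longer panels. Like the functional differencing of Bonhomme \cite{Bo}, our approach looks for moment conditions that are free of a nuisance distribution. The main work is to determine when they exist, and to turn their absence into exact observational equivalence.

The remainder of the manuscript is organized as follows. We first present the model, the estimators and their theoretical properties. We then apply the results to standard regression models and discuss their limits. All proofs are in the Appendix.

\section{Method}
We write $[K]=\{1,\ldots,K\}$. The predictor $X=(X_1,\ldots,X_K)\in\R^p$ has modalities $X_k\in\R^{p_k}$, and $X_S=(X_k)_{k\in S}$. A coefficient $b=(b_0,\bar b)\in\R^{p+1}$ has slopes $\bar b=(b_1,\ldots,b_K)$ and linear predictor $\eta_b(x)=b_0+\bar b^\top x$. Constants $C$ may change from line to line.

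\subsection{Regression with block-wise missingness and measurement errors}
The law $P$ of $(X,Y)$ satisfies
\begin{equation}\label{model}
\E[\psi(Y,\eta_\beta(X))\mid X]=0
\end{equation}
for a known score $\psi$. Mean regression with inverse link $F$ has $\psi=y-F(\eta)$. With $u=y-\eta$ and $\tau\in(0,1)$, quantile regression has $\psi=\tau-1\{u<0\}$ and expectile regression has $\psi=|\tau-1\{u<0\}|\,u$. For expectiles we always take $\tau\neq1/2$. Huber M-quantiles replace the last factor $u$ by the Huber function.

We measure $Z=X+U$, where $U\sim\mathcal N(0,D)$ is independent of $(X,Y)$ and $D$ may be zero. Subjects are independent. Each reveals $Y$ and some modalities of $Z$, chosen independently of the data. The \emph{design} $\cS$ is the family of sets of modalities that are recorded together. It is closed under taking subsets, and we assume that $[K]\notin\cS$.

The \emph{identified set} consists of the $b$ for which some law satisfies \eqref{model} with coefficient $b$ and has the same marginals of $(Y,X_S)$, $S\in\cS$, as $P$. No amount of data distinguishes such a $b$ from $\beta$, with or without measurement errors.

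\subsection{Exponential forms and observable scores}
A \emph{form} of $\psi$ on an open interval $I$ consists of distinct $\lambda_1,\ldots,\lambda_N\in\mathbb C$, integers $d_j\ge0$, and an analytic weight $a:I\to\mathbb C$, $a\not\equiv0$, such that for every $y$,
\[
\Psi(y,\cdot):=a\,\psi(y,\cdot)\in\cE:=\operatorname{span}\{\eta^le^{\lambda_j\eta}:0\le l\le d_j,\ 1\le j\le N\}.
\]
Its total degree is $d=\sum_jd_j$. An \emph{allocation} is a form together with disjoint sets $W_1,\ldots,W_N\subseteq[K]$ such that, for all $S\subseteq[K]$,
\begin{equation}\label{alloc}
|S\cap W_j|\le d_j\text{ for some }j\quad\Longrightarrow\quad S\in\cS .
\end{equation}
The allocation \emph{spares} modality $k$ if $k\notin\bigcup_jW_j$.

Take an allocation that spares $k$. For $\theta\in\R^{p_k}$, define $\zeta=\zeta(b,\theta)\in\mathbb C^p$ by blocks: $\zeta_k=\theta$, $\zeta_l=-\lambda_jb_l$ for $l\in W_j$, and $\zeta_l=0$ otherwise. For $v\in\R^p$ put
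\[
\mathcal T_v=\exp\big\{(\zeta^\top v)\partial_\eta+\tfrac12(\bar b^\top v)\partial_\eta^2\big\},\qquad
\varphi_{k,\theta}(y,z;b,v)=e^{\zeta^\top z}(\mathcal T_{-v}\Psi)(y,\eta_b(z)).
\]
The operator $\mathcal T_v$ is invertible on the finite-dimensional space $\cE$. It is the Gaussian score correction of \cite{St,Na}, with $v$ standing for $D\bar b$.

\begin{proposition}\label{prop}
The function $\varphi_{k,\theta}$ is a finite sum of terms, each depending on the data only through $(y,z_S)$ for some $S\in\cS$. Moreover,
\[
\E[\varphi_{k,\theta}(Y,Z;b,v)\mid X,Y]=e^{\zeta^\top D\zeta/2}\,e^{\zeta^\top X}(\mathcal T_{D\bar b-v}\Psi)(Y,\eta_b(X)).
\]
\end{proposition}

For example, the logistic score has the form $\Psi=y-(1-y)e^\eta$ of \cite{HW}. With three modalities recorded in pairs and $v=0$, we obtain
\[
\varphi_{3,\theta}=e^{\theta^\top z_3}\big\{ye^{-b_1^\top z_1}-(1-y)e^{b_0+b_2^\top z_2+b_3^\top z_3}\big\}.
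\]

Let $\widehat\varphi_{k,\theta}(b,v)$ be obtained by averaging each term over the subjects in which it is available. We estimate $\beta$ by solving
\begin{equation}\label{est}
\min_{b\in\Theta,\ \|v\|_2\le R}\ \max_k\ \sup_{\|\theta\|_2\le1}|\widehat\varphi_{k,\theta}(b,v)|,
\end{equation}
using one allocation for each modality $k$ that can be spared. When $D$ is known, we set $v=D\bar b$ instead of minimizing over $v$.

\subsection{Theoretical Study}
We first treat designs in which no modality can be spared, then those in which one can. We end with quantiles and expectiles. The first two results use the following assumptions.

(\textbf{A1}). $X$ has a density $\mu$ bounded away from $0$ and $\infty$ on a compact box $\cX=\prod_k\cX_k$. Each $\beta_k$, $k\in[K]$, is nonzero, and the bounded open interval $I$ contains $\eta_\beta(\cX)$.

(\textbf{A2}). $G(x,\eta)=\E[\psi(Y,\eta)\mid X=x]$ is continuously differentiable in $\eta$, and $-\partial_\eta G$ lies between two positive constants on $\cX\times I$.

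(\textbf{A3}). There are a finite measure $\Lambda$ with $P(dy\mid x)\ge\Lambda(dy)$ for all $x$, and bounded functions $g_1,\ldots,g_q$, such that
\[
f_i(\eta)=\int\psi(y,\eta)g_i(y)\,\Lambda(dy)
\]
are analytic on $I$, linearly independent, and without a common zero. Either $q>K$, or $\psi(y,\eta)=\sum_iu_i(y)f_i(\eta)$ for some functions $u_i$.

Condition (\textbf{A2}) is the usual monotonicity that identifies $\beta$ from complete data. Condition (\textbf{A3}) holds for mean regression with analytic nonconstant $F$ if the support of $\Lambda$ has two or more points: take $(f_1,f_2)=(1,F)$. This includes binary regression.

It also holds for quantiles, expectiles and Huber M-quantiles when the conditional density is bounded below on a bounded interval $I'$ that contains in its interior every breakpoint of $\psi(\cdot,\eta)$, $\eta\in\bar I$. Take $\Lambda$ proportional to Lebesgue measure on $I'$. Polynomial $g_i$ then give polynomial $f_i$. The functions $\psi(\cdot,\eta)$ are linearly independent in $L^2(I')$, as their rightmost breakpoints differ. Since polynomials are dense, $q$ can be taken arbitrarily large and common zeros can be avoided. In particular, these scores have no form.

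A property holds for \emph{generic} $\mu$ if, with the law of $Y$ given $X$ fixed, it holds on an open dense subset of the densities in (\textbf{A1}) under the $L^\infty$ distance.

\subsubsection{Non-identification}
\begin{theorem}\label{neg}
Assume (\textbf{A1})--(\textbf{A3}), and suppose that no allocation spares a modality.

\textbf{(a)} If there is no allocation at all, then for every $\mu$ the identified set contains a ball in $\R^{p+1}$ centered at $\beta$. For $b$ in this ball, the equivalent law $P_b$ can be chosen with $|dP_b/dP-1|\le C\|b-\beta\|_2$.

\textbf{(b)} Otherwise, there is a finite $m$, depending on $\psi$ and $\cS$ but not on $p_1,\ldots,p_K$, with the following property. If $p\ge m$, then for generic $\mu$ the identified set contains a manifold of dimension $p+1-m$ through $\beta$.
\end{theorem}

\begin{remark}
In case (a), any zero coefficient can be given either sign without changing the law of the data, so model selection is not identified either. Suppose that $n_c$ complete cases are added. Since $\chi^2(P_b,P)\le C\|b-\beta\|_2^2$, the two-point method gives a minimax lower bound of order $n_c^{-1/2}$, however many incomplete subjects there are.
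\end{remark}

\subsubsection{Root-$n$ Estimation}
Let $\Theta\ni\beta$ be a compact set on which $\bar b\ne0$ and $\eta_b(\cX)\subset I$. Suppose that each $S\in\cS$ is recorded in at least $n$ subjects, and let $n\to\infty$ with $p$ fixed.

\begin{theorem}\label{pos}
Assume (\textbf{A1})--(\textbf{A3}) and $\E\psi(Y,\eta)^2<\infty$ for $\eta\in I$. Suppose that either

\textbf{(a)} some allocation spares a modality, and $D$ is known; or

\textbf{(b)} each modality is spared by some allocation, and $D$ is unknown with $\|D\bar\beta\|_2\le R$.

\noindent Then, for generic $\mu$, the equations $\E\varphi_{k,\theta}(Y,Z;b,v)=0$ for all $k,\theta$ force $b=\beta$ on the domain of \eqref{est}. The solution of \eqref{est} satisfies $\|\widehat\beta-\beta\|_2=O_p(n^{-1/2})$.
\end{theorem}

\begin{remark}
By Theorems \ref{neg} and \ref{pos}(a), a spare modality is necessary and sufficient for generic identification at all sizes $p_1,\ldots,p_K$. Part (b) needs no replicates or validation data, and the errors may be correlated across modalities. It uses moments beyond the second, as do the classical identification results for linear models with complete data \cite{Re,BM}.
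\end{remark}

\subsubsection{Quantiles and Expectiles in High Dimension}
For these models Theorem \ref{neg} leaves only approximate recovery, and we now find its best possible accuracy. Fix $\tau$, $\alpha>0$ and a sufficiently large constant $Q\ge Q_0(\tau,\alpha)$. Let $\mathcal P$ be the class of laws that satisfy \eqref{model} and the following assumption, which replaces (\textbf{A1})--(\textbf{A3}).

(\textbf{A4}). $X\in[-1,1]^p$, $\|\beta\|_1\le1$ and $\E[Y^2\mid X]\le Q$. On $[-1,1]$, the conditional density of $Y$ is at least $1/Q$ and has $C^\alpha$ norm at most $Q$.

Let $V_r$ be the de la Vallée Poussin mean of degree $2\lfloor r/2\rfloor-1$ of the Chebyshev expansion on $[-1,1]$, and write
\[
V_r[\psi(y,\cdot)](\eta)=\sum_{l<r}c_l(y)\eta^l .
\]
Denote single predictors by $X^{(j)}$, with $X^{(0)}=1$. Each moment $\sigma_{j_0\ldots j_l}=\E[c_l(Y)X^{(j_0)}\cdots X^{(j_l)}]$ involves at most $r$ modalities. We estimate it from the available subjects by a noise-corrected median of means, described in the Appendix. Let $\breve\beta$ be any stationary point of
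\begin{equation}\label{poly}
\min_{\|b\|_1\le1}\ -\sum_{l<r}\frac1{l+1}\sum_{j_0,\ldots,j_l}\breve\sigma_{j_0\ldots j_l}\,b^{(j_0)}\cdots b^{(j_l)} .
\end{equation}
This is a degree-$r$ analogue of the quadratic DISCOM objective. The use of polynomial approximation follows \cite{LNS}; see also \cite{DG} on threshold functions under limited independence.

\begin{theorem}\label{rate}
Let $\gamma=\alpha+1$ for quantiles and $\gamma=\alpha+2$ for expectiles. Let $2\le r<K$, and let $D$ be known with diagonal entries at most $Q$. There are $c_0,C_0>0$, depending only on $(\tau,\alpha,Q)$, such that the following hold.

\textbf{Upper bound.} If every set of $r$ modalities is recorded in at least $(C_0r)^r\log p$ subjects, then for each $P\in\mathcal P$, with probability at least $0.9$,
\[
\|\eta_{\breve\beta}-\eta_\beta\|_{L^2(P)}\le C_0r^{-\gamma}.
\]

\textbf{Lower bound.} If some set of $r+1$ modalities is never recorded together, then for every estimator $\widehat\beta$ and all sample sizes there is $P\in\mathcal P$ under which, with probability at least $1/2$,
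\[
\|\eta_{\widehat\beta}-\eta_\beta\|_{L^2(P)}\ge c_0r^{-\gamma}.
\]
This holds even if $D=0$ and $X$ is known to be uniform on $[-1,1]^p$.
\end{theorem}

\begin{remark}
The upper bound needs no restricted eigenvalue condition, and neither bound depends on $K$.
\end{remark}

\section{Application to Standard Regression Models}
Consider the design $\cS=\{S:|S|\le r\}$ with $1\le r<K$. Define
\[
r^*=\min\Big\{K,\ \min_{\text{forms of }\psi}\Big(K-\Big\lfloor\frac{K-1-d}{N}\Big\rfloor\Big)\Big\},
\]
so that $r^*=K$ when $\psi$ has no form.

\begin{corollary}\label{cor}
Assume (\textbf{A1})--(\textbf{A3}) and $\E\psi(Y,\eta)^2<\infty$ on $I$. If $r\ge r^*$, then Theorem \ref{pos}(b) applies. If $r<r^*$, then Theorem \ref{neg} applies, and it does so in case (a) when $r\le r^*-2$ or $\psi$ has no form. Furthermore:
\begin{enumerate}
\item[(i)] For a fixed score, $r^*/K\to1-1/N_{\min}$ as $K\to\infty$, where $N_{\min}\in\{1,2,\ldots,\infty\}$ is the least number of exponents in a form. Every such value occurs.
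\item[(ii)] For $K\ge4$, we have $r^*\le2$ if and only if some weighted score $a\psi$ is affine in $\eta$.
\item[(iii)] For binary regression with an analytic distribution function $F$ on $\R$, we have $r^*\ge\lfloor K/2\rfloor+1$. For odd $K\ge3$, equality holds only for the logistic distribution, up to location and scale.
\item[(iv)] The thresholds of standard models are those in the table below.
\end{enumerate}
\end{corollary}

\begin{center}
\begin{tabular}{lcccc}
\toprule
Model & $r^*$ & $K=3$ & $K=4$ & $K=10$\\
\midrule
Least squares & $2$ & 2 & 2 & 2\\
Logistic, log-linear, LINEX & $\lfloor K/2\rfloor+1$ & 2 & 3 & 6\\
$F(\eta)=(1+e^{-\eta})^{-2}$ & $K-\lfloor(K-1)/3\rfloor$ & 3 & 3 & 7\\
Probit, complementary log-log, cauchit & $K$ & 3 & 4 & 10\\
Quantile, expectile, Huber M-quantile & $K$ & 3 & 4 & 10\\
\bottomrule
\end{tabular}
\end{center}

Here LINEX is the asymmetric loss with score $(e^{\lambda(y-\eta)}-1)/\lambda$, $\lambda\in\R\setminus\{0\}$. With four modalities, as in the Alzheimer's disease data of \cite{Adap}, pairwise overlap generically identifies only the affine scores once $p$ is large. An analyst who wants an asymmetric summary of the response can use LINEX with triples, whereas expectiles require complete cases.

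\section{Discussion}
When the covariate law is unrestricted and $K\ge4$, the pairwise property of DISCOM characterizes affine scores. The extensions proposed in \cite{Adap} therefore need more overlap, or additional assumptions, or must accept an error that does not vanish. Unknown Gaussian measurement errors are less restrictive, since they do not raise a threshold $r^*<K$.

The results have limits. Theorem \ref{pos} concerns generic densities in fixed dimension, and its constants are not uniform in $\mu$. Theorem \ref{neg} uses bounded covariates and does not quantify the radius of the ball, which may be small for smooth links. For non-binary responses we impose only \eqref{model}, and a fully specified likelihood may identify more. We have not assessed the estimators numerically.

\section{Conclusion}
Under our assumptions, a regression model can be generically identified without complete cases, at all sizes of the modalities, exactly when its score has an exponential form that can be allocated to the design with one modality to spare. Quantiles and expectiles have no such form. Their best achievable error decreases polynomially in the number of modalities recorded together.

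\section{Appendix}
\subsection{Proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
Since $\mathcal T_{-v}$ preserves $\cE$, the function $\varphi_{k,\theta}$ is a combination of the functions $e^{\zeta^\top z+\lambda_j\eta_b(z)}\eta_b(z)^l$, $l\le d_j$, with coefficients free of $z$. The exponent involves no modality in $W_j$. Each monomial of $\eta_b(z)^l$ involves at most $d_j$ of them. The first claim follows from \eqref{alloc}.

The Gaussian moment generating function gives
\[
\E[e^{\zeta^\top U}\phi(\eta+\bar b^\top U)]=e^{\zeta^\top D\zeta/2}(\mathcal T_{D\bar b}\phi)(\eta)
\]
for $\phi=e^{\lambda\eta}$. Differentiating in $\lambda$ extends this to $\cE$. Finally, $\mathcal T_v\mathcal T_{v'}=\mathcal T_{v+v'}$.
\end{proof}

The proof of Theorem \ref{neg} rests on three lemmas. The first classifies the weights that make the score observable. The second transfers this to finite grids. The third deduces an $L^1$ inequality, from which duality produces the equivalent laws. The arguments adapt two classical ideas: finite-dimensional translation-invariant spaces consist of exponential polynomials \cite{AK}, and differential systems with finite-dimensional kernel satisfy Korn-type inequalities \cite{Sm}.

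In the definition of an allocation, we may replace $a\psi(y,\cdot)\in\cE$ by $af_i\in\cE$ for all $i$. The first implies the second by integration. Conversely, $[K]\notin\cS$ forces $|W_j|>d_j$, so the second gives $q\le\dim\cE\le K$. Then $\psi=\sum_iu_if_i$ by (\textbf{A3}).

For the induction we use this second definition, with $f_1,\ldots,f_q$ fixed, and we allow the empty family as a design. For $H\subseteq[K]$, let
\[
\cS/H=\{S\subseteq[K]\setminus H:S\cup H\in\cS\}.
\]
This design on $[K]\setminus H$ has no complete case. Each of its allocations is an allocation of $\cS$ that spares all of $H$.

Call a function \emph{$\cS$-additive} if it is a sum of functions that each depend only on the coordinates in one $S\in\cS$. Call a polynomial or power series $\cS$-additive if the variables of each monomial form a set in $\cS$. For a power series, this means that it is annihilated by $\partial_T=\prod_{k\in T}\partial_k$ for all $T\notin\cS$.

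Write $t_+=t_1+\cdots+t_K$. Let $M$ be the space of real analytic functions $A$ on $\{t\in\R^K:t_+\in I\}$ such that
\[
\partial_T\{f_i(t_+)A(t)\}=0\qquad\text{for all }i\text{ and all }T\notin\cS .
\]
For $c\in I$ and $\mathbf L=(L_1,\ldots,L_K)$, let $E_{\mathbf L}(c)$ be the space of $A$ in the ring $\R[t]/(t_1^{L_1},\ldots,t_K^{L_K})$ for which every $f_i(c+t_+)A$ is $\cS$-additive. Write $E_L(c)$ when all $L_k=L$, and $E_\infty(c)$ for the corresponding space of formal power series.

In Lemmas \ref{jets}--\ref{korn}, we assume that no allocation spares a modality.

\begin{lemma}\label{jets}
The dimension $m$ of $M$ is finite, and $m=0$ if there is no allocation. For each compact $I_0\subset I$ there is $L_0$ such that, whenever $c\in I_0$ and $\min_kL_k\ge L_0$, we have $\dim E_{\mathbf L}(c)=m$. Moreover, Taylor truncation at any $t^0$ with $t^0_+=c$ maps $M$ bijectively onto $E_{\mathbf L}(c)$.
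\end{lemma}

\begin{proof}
If $\cS$ is empty, all these spaces are zero, because the $f_i$ have no common zero. This includes the case $K=0$. We proceed by induction on $K$.

\textbf{Step 1}: truncation is eventually injective. Consider the truncation map from the space with $L_k+1$ in place of $L_k$ to $E_{\mathbf L}(c)$. An element of its kernel is $t_k^{L_k}A'$, with $A'$ free of $t_k$. Its product with $f_i(c+t_+)$ is $t_k^{L_k}f_i(c+\sum_{l\ne k}t_l)A'$. Hence $A'$ belongs to the corresponding space for $\cS/k$. That design has no allocation. By induction, $A'=0$ once all $L_l$ exceed some $L'$ that is uniform over $c\in I_0$.

Thus $\dim E_L(c)$ is eventually nonincreasing in $L$, and so eventually constant. The truncations are then bijective. Their inverse limit $E_\infty(c)$ is finite-dimensional and isomorphic to $E_L(c)$ for large $L$.

\textbf{Step 2}: formal solutions are analytic. The operators $\Delta_k=\partial_k-\partial_1$ commute with each other and with multiplication by $f_i(c+t_+)$. They therefore act on $E_\infty(c)$.

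Let $A\in E_\infty(c)$ and $B_i=f_i(c+t_+)A$. For each $k$, the characteristic polynomial of $\Delta_k$ on $E_\infty(c)$, evaluated at $\Delta_k$, annihilates $B_i$. So does $\partial_{[K]}=\prod_k(\partial_1+\Delta_k)$, which is monic in $\partial_1$. Hence the derivatives of $B_i$ span a finite-dimensional space. It follows that $B_i$ solves a constant-coefficient ordinary differential equation in each variable, and is the Taylor series of an exponential polynomial.

The identities $f_iB_j=f_jB_i$ extend by analytic continuation. So $\sum_if_iB_i/\sum_if_i^2$, translated to $t^0$, is an element of $M$ with Taylor series $A$. Therefore $M\cong E_\infty(c)$ for every $c$. This also shows that $f_iA$ is an $\cS$-additive function for every $A\in M$.

\textbf{Step 3}: uniformity in $c$. For each $c\in I_0$ there is $L>L'$ with $\dim E_L(c)=m$. This space is the kernel of a matrix that is continuous in $c$, so $\dim E_L(c')\le m$ for $c'$ near $c$. By Step 1, the same bound holds at all higher orders, and $M$ injects into these spaces. Compactness of $I_0$ gives $L_0$.

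\textbf{Step 4}: a nonzero solution gives an allocation. If $m>0$, the $\Delta_k$ have a common eigenvector $A$ in the complexification of $M$. Write $\Delta_kA=-\xi_kA$, with $\xi_1=0$. Every $\Delta_k$ annihilates $e^{\xi^\top t}A$. Thus $A=e^{-\xi^\top t}a(t_+)$ for a nonzero analytic function $a$ on $I$.

The equations defining $M$ now read $\prod_{k\in T}(\partial_\eta-\xi_k)(af_i)=0$ for all $T\notin\cS$. Let $\lambda_j$ be the distinct values of the $\xi_k$, and put
\[
W_j=\{k:\xi_k=\lambda_j\},\qquad m_j=\min_{T\notin\cS}|T\cap W_j|.
\]
The greatest common divisor of these operators is $\prod_j(\partial_\eta-\lambda_j)^{m_j}$, and it annihilates each $af_i$. Some $m_j$ is positive, since $af_i\not\equiv0$. Discard the indices with $m_j=0$ and set $d_j=m_j-1$. Then $af_i\in\cE$ and \eqref{alloc} holds.
\end{proof}

For a grid $\mathcal G=\prod_k\mathcal G_k\subset\R^K$, let $E_{\mathcal G}(c)$ be the space of functions $A:\mathcal G\to\R$ for which every $f_i(c+t_+)A$ is $\cS$-additive.

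\begin{lemma}\label{grid}
For each $L\ge L_0$ there is $h>0$ such that $\dim E_{\mathcal G}(c)\le m$ whenever $c\in I_0$ and each $\mathcal G_k$ consists of $L$ distinct points of $[-h,h]$. Given $t^0$ with $t^0_+\in I_0$, we can choose $h$ so that $A\mapsto A(t^0+\cdot)|_{\mathcal G}$ also maps $M$ bijectively onto $E_{\mathcal G}(t^0_+)$.
\end{lemma}

\begin{proof}
Functions on $\mathcal G$ form the ring $\R[t]/(w_1(t_1),\ldots,w_K(t_K))$, where $w_k(s)=\prod_{s'\in\mathcal G_k}(s-s')$. Use the basis of monomials of degree less than $L$ in each variable. In this basis, the $\cS$-additive subspace does not depend on the nodes.

Multiplication by $t_k$ is a matrix that depends continuously on the nodes. By the holomorphic functional calculus, the matrix of multiplication by $f_i(c+t_+)$ is continuous in $c$ and the nodes, including where nodes coincide. When all nodes are zero, the ring is the one that defines $E_L(c)$. The first claim follows from upper semicontinuity of the dimension of a kernel and compactness of $I_0$.

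For the same reason, the polynomial that interpolates $A(t^0+\cdot)$ on $\mathcal G$ tends to its Taylor truncation as $h\to0$. By Lemma \ref{jets}, restriction is injective on $M$ for small $h$. It is then bijective by the dimension bound.
\end{proof}

Put $t^b(x)=(b_0+b_1^\top x_1,\,b_2^\top x_2,\ldots,b_K^\top x_K)$, whose coordinates sum to $\eta_b(x)$. Let $A^1,\ldots,A^m$ be a basis of $M$. Let $\mathcal V\subset L^1(\cX)$ be the space of sums of integrable functions of $x_S$, $S\in\cS$.

\begin{lemma}\label{korn}
There is $C$ such that, for all $b$ near $\beta$, all $A\in L^1(\cX)$ and all $B_1,\ldots,B_q\in\mathcal V$,
\[
\inf_{A^*\in M}\|A-A^*\circ t^b\|_{L^1}\le C\sum_i\|f_i(\eta_b)A-B_i\|_{L^1}.
\]
\end{lemma}

\begin{proof}
Let $I_0\subset I$ be a compact neighborhood of $\eta_\beta(\cX)$. Let $t^0$ be the value of $t^\beta$ at the center of $\cX$. Choose $L$ and $h$ so that Lemma \ref{grid} applies to $\cS$ and to every $\cS/H$ with $H\ne\emptyset$. The latter designs have no allocation, so their grid spaces are zero.

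Since $\beta_k\ne0$, we can choose small closed balls $O_{k1},\ldots,O_{kL}\subset\cX_k$ whose images under $t^b_k$ are disjoint and lie within $h$ of $t^0_k$. This holds for all $b$ in a small closed ball $\mathcal B$ about $\beta$. Put $O_{k0}=\cX_k$. A configuration $(x_{kl})\in\prod_{k,l}O_{kl}$ defines the points
\[
x_\ell=(x_{1\ell_1},\ldots,x_{K\ell_K}),\qquad\ell\in\{0,\ldots,L\}^K.
\]
We call $\ell$ \emph{inner} if no $\ell_k$ is zero.

Consider arrays $\mathsf A,\mathsf B_1,\ldots,\mathsf B_q$ indexed by $\ell$, with each $\mathsf B_i$ being $\cS$-additive. We claim that the linear map
\begin{equation}\label{map}
(\mathsf A,\mathsf B)\longmapsto\Big(\big(f_i(\eta_b(x_\ell))\mathsf A_\ell-\mathsf B_{i\ell}\big)_{i,\ell},\ \Big(\sum_{\ell\text{ inner}}\mathsf A_\ell A^j(t^b(x_\ell))\Big)_{j\le m}\Big)
\end{equation}
is injective. Take an element of its kernel. By Lemma \ref{grid}, the inner part of $\mathsf A$ is the restriction of an element of $M$. It is orthogonal to all such restrictions, so it is zero.

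We show by induction on $|H|$ that $\mathsf A$ vanishes on the slice where $\{k:\ell_k=0\}=H$. Apply to $\mathsf B_i=f_i\mathsf A$ the difference between $\ell_k=0$ and $\ell_k=1$, for every $k\in H$, keeping the other indices positive. This annihilates each summand whose set $S$ does not contain $H$, so the result is $\cS/H$-additive. By the induction hypothesis, the result equals $f_i\mathsf A$ on the slice. The slice is a grid as in Lemma \ref{grid}, with
\[
c=\sum_{k\in H}t^b_k(x_{k0})+\sum_{k\notin H}t^0_k,
\]
and $c\in I_0$ if $\mathcal B$ is small. Hence $\mathsf A$ vanishes there, which proves the claim.

The map \eqref{map} depends continuously on $b$ and the configuration, which range over a compact set. Its smallest singular value is therefore bounded below.

Now fix representatives of $A$ and $B_i$, with each $B_i$ being $\cS$-additive at every point. Let $A^*\in M$ be the least squares fit of $A^*\circ t^b$ to $A$ on the inner points. It does not depend on $x_{\mathbf 0}=(x_{10},\ldots,x_{K0})$. Apply the singular value bound to the arrays of values of $A-A^*\circ t^b$ and $B_i-f_i(\eta_b)A^*\circ t^b$. This gives
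\[
|A(x_{\mathbf 0})-A^*(t^b(x_{\mathbf 0}))|\le C\sum_{i,\ell}|f_i(\eta_b)A-B_i|(x_\ell).
\]
Let the $x_{kl}$ be independent and uniform on the $O_{kl}$. Integrate first over $x_{\mathbf 0}$, then over the rest. Each $x_\ell$ has a bounded density, and the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{neg}}]
Put
\[
w_b(x)=\mu(x)G(x,\eta_b(x)),\qquad\Phi_j(b)=\int_\cX w_b\,A^j(t^b)\,dx\quad(j\le m).
\]
By \eqref{model} and (\textbf{A2}), $\|w_b\|_\infty\le C\|b-\beta\|_2$.

Let $b$ be near $\beta$ with $\Phi(b)=0$. By Lemma \ref{korn}, the functional $(f_i(\eta_b)A-B_i)_{i\le q}\mapsto\int w_bA$ is well defined on a subspace of $L^1(\cX)^q$, with norm at most $C\|w_b\|_\infty$. The Hahn--Banach theorem gives functions $\nu_i$ with $\|\nu_i\|_\infty\le C\|b-\beta\|_2$ such that
\[
\int w_bA=\sum_i\int\nu_i\{f_i(\eta_b)A-B_i\}\qquad\text{for all }A\in L^1,\ B_i\in\mathcal V.
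\]
Taking $A=0$ shows that every marginal of $\nu_i$ on a set $S\in\cS$ is zero. Taking $B_i=0$ shows that $w_b=\sum_if_i(\eta_b)\nu_i$. Define
\[
P_b(dx,dy)=P(dx,dy)-\sum_i\nu_i(x)g_i(y)\,dx\,\Lambda(dy).
\]
By (\textbf{A1}) and (\textbf{A3}), $|dP_b/dP-1|\le C\|b-\beta\|_2$. So $P_b$ is a probability law for $b$ near $\beta$. It has the same marginals of $(Y,X_S)$, $S\in\cS$, as $P$. The integral of $\psi(y,\eta_b(x))$ against $P_b$ over $y$ is $w_b-\sum_if_i(\eta_b)\nu_i=0$. Thus $b$ is in the identified set.

In case (a) we have $m=0$, so the condition $\Phi(b)=0$ is void and the proof is complete.

In case (b), write $\mathbf A=(A^j)_{j\le m}$. The map $\Phi$ is $C^1$, vanishes at $\beta$, and has Jacobian there equal to
\[
\int\mathbf A(t^\beta(x))\,(1,x^\top)\,\partial_\eta G(x,\eta_\beta(x))\,\mu(x)\,dx .
\]
Having rank $m$ is an open condition on $\mu$. We show that it is dense. By analyticity, for almost every $(x^1,\ldots,x^m)\in\cX^m$ the vectors $\mathbf A(t^\beta(x^l))$ are linearly independent, and so are the vectors $(1,x^l)$. Spreading unit masses over small balls about such points gives a bounded $\chi$ for which $\int\mathbf A(t^\beta)(1,x^\top)\chi\,dx$ has rank $m$.

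Replace $\mu$ by $\mu+\epsilon\chi/\partial_\eta G(x,\eta_\beta(x))$. Some $m\times m$ minor of the Jacobian is then a polynomial in $\epsilon$ with nonzero leading coefficient. It is nonzero for all small $\epsilon\neq0$, and normalizing the density does not change this. For $\mu$ in the resulting open dense set, the implicit function theorem shows that $\{\Phi=0\}$ is a manifold of dimension $p+1-m$ near $\beta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{pos}}]
An allocation exists, so $\psi=\sum_iu_if_i$. Since the $f_i$ are linearly independent, $\E u_i(Y)^2<\infty$ and the functions $\E[u_i(Y)\mid X=x]$ are bounded. For the allocation that spares $k$, let $\Gamma(x,\cdot)=\E[\Psi(Y,\cdot)\mid X=x]\in\cE$. It equals $aG(x,\cdot)$ on $I$, so it is not identically zero.

Put $\delta=D\bar b-v$, which is zero in case (a). By Proposition \ref{prop},
\[
\E\varphi_{k,\theta}=e^{\zeta^\top D\zeta/2}\int H_{k,\theta}\,\mu\,dx,\qquad H_{k,\theta}(x)=e^{\zeta^\top x}(\mathcal T_\delta\Gamma)(x,\eta_b(x)).
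\]
The function $H_{k,\theta}$ is analytic in $(b,\delta)$ with values in $L^\infty(\cX)$, and it vanishes at $(\beta,0)$. Write $(b-\beta,\delta)=\rho u$ with $\rho\ge0$ and $\|u\|_2=1$; in case (a), the $\delta$-part of $u$ is zero. Then $\widetilde H_{k,\theta}=H_{k,\theta}/\rho$ extends smoothly to $\rho=0$. The relevant pairs $(\rho,u)$ form a compact subset $\mathcal K$ of a manifold of some dimension $J$.

\textbf{Step 1}: at each point of $\mathcal K$, some $\widetilde H_{k,\theta}$ is nonzero in $L^\infty$. Suppose not, and first let $\rho>0$. If some $\delta_k\ne0$, varying $\theta$ moves the shift $\zeta^\top\delta$ along a segment. The entire function $\exp\{\frac12(\bar b^\top\delta)\partial_\eta^2\}\Gamma(x,\cdot)$ then vanishes identically for almost every $x$. This is impossible, since the operator is invertible.

So $\delta=0$, $b\ne\beta$, and $a(\eta_b(x))G(x,\eta_b(x))=0$ almost everywhere. But the first factor is almost everywhere nonzero because $\bar b\ne0$, and the second is by (\textbf{A2}).

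Now let $\rho=0$ and $u=(\dot b,\dot\delta)$. With derivatives in $\eta$ taken at $\eta_\beta(x)$,
\[
\widetilde H_{k,\theta}(x)=e^{\zeta^\top x}\big\{(\eta_{\dot b}(x)+\zeta^\top\dot\delta)\,\partial_\eta\Gamma+\tfrac12(\bar\beta^\top\dot\delta)\,\partial^2_\eta\Gamma\big\}.
\]
Here $\partial_\eta\Gamma=a\,\partial_\eta G\ne0$ almost everywhere. In case (b), varying $\theta$ gives $\dot\delta_k=0$ for every $k$. In both cases it follows that $\dot b=0$, contradicting $\|u\|_2=1$.

\textbf{Step 2}: at each point of $\mathcal K$, the $\widetilde H_{k,\theta}$ span an infinite-dimensional space. Take $k$ from Step 1. For fixed $x$, the map $\theta\mapsto\widetilde H_{k,\theta}(x)$ is an exponential polynomial with exponents among the vectors $x_k+\lambda_j\delta_k$. It is nonzero for $x$ in a set of positive measure.

If the span in $L^\infty$ were finite-dimensional, then these functions of $\theta$ would span a finite-dimensional space as $x$ ranges outside a null set. (Use rational $\theta$ and continuity.) However, outside any null set we can choose arbitrarily many such $x$ with pairwise disjoint sets of exponents, because each choice excludes only finitely many values of $x_k$. The corresponding functions of $\theta$ are linearly independent, a contradiction.

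\textbf{Step 3}: genericity. Call $\mu$ \emph{good} if
\[
\min_{\mathcal K}\ \max_k\ \sup_{\|\theta\|_2\le1}\Big|\int\widetilde H_{k,\theta}\,\mu\,dx\Big|>0 .
\]
This is an open condition. By Step 2, at each point of $\mathcal K$ we can select $J+1$ linearly independent real or imaginary parts of the $\widetilde H_{k,\theta}$. Freeze them as bounded functions of $x$. The matrix of integrals of the selected parts against the frozen functions is invertible on a neighborhood of that point.

Cover $\mathcal K$ by finitely many such neighborhoods, and let $\chi_1,\ldots,\chi_{J'}$ list all the frozen functions. Put $\mu_\epsilon=\mu+\sum_j\epsilon_j\chi_j$. On each neighborhood, set the $J+1$ selected integrals against $\mu_\epsilon$ equal to zero. These equations have full rank in $\epsilon$. So they define a manifold of dimension $J+J'-(J+1)=J'-1$ in the variables $(\rho,u,\epsilon)$. Its projection to $\R^{J'}$ is a null set. Hence the normalization of $\mu_\epsilon$ is good for almost every small $\epsilon$, and good densities are dense.

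\textbf{Step 4}: the rate. For good $\mu$ there is $C$ such that, on the domain of \eqref{est},
\[
\|b-\beta\|_2\le C\max_k\sup_\theta|\E\varphi_{k,\theta}(Y,Z;b,v)|.
\]
This proves the first claim. The right side vanishes at $(\beta,D\bar\beta)$. Comparing the criterion at that point and at its minimizer gives $\|\widehat\beta-\beta\|_2\le2C\sup|\widehat\varphi-\E\varphi|$, where the supremum is over $(k,\theta,b,v)$.

Each term of $\varphi$ is Lipschitz in a bounded finite-dimensional parameter, with a square-integrable Lipschitz constant. Such classes are Donsker \cite[Example 19.7]{vdV}, so the supremum is $O_p(n^{-1/2})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{rate}}]
\textbf{Upper bound.} For quantiles, $-\partial_\eta G$ is the conditional density. For expectiles, $-\partial_\eta G=\tau+(1-2\tau)P(Y\le\eta\mid X=x)$. In both cases, on $[-1,1]$, we have $-\partial_\eta G\ge1/C$ and $\|G(x,\cdot)\|_{C^\gamma}\le C$.

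The operator $V_r$ is a linear integral operator. It has norm at most $3$ for the supremum norm, and it reproduces polynomials of degree $\lfloor r/2\rfloor$. By Jackson's theorem \cite{DL}, functions bounded in $C^\gamma$ are within $Cr^{-\gamma}$ of such polynomials. Hence
\begin{equation}\label{jackson}
\sup_{|\eta|\le1}\Big|\E\Big[\sum_{l<r}c_l(Y)\eta^l\,\Big|\,X\Big]-G(X,\eta)\Big|\le Cr^{-\gamma}.
\end{equation}
The coefficients of a polynomial of degree below $r$ are at most $C^r$ times its supremum on $[-1,1]$. So $|c_l(y)|\le C^r(1+|y|)$.

Let $U'$ be an independent copy of $U$, and put $Z^{(0)}=1$ and $U'^{(0)}=0$. Following \cite{St}, define the real statistic
\[
c_l(Y)\,\E_{U'}\prod_{i=0}^l\big(Z^{(j_i)}+\sqrt{-1}\,U'^{(j_i)}\big).
\]
It is unbiased for $\sigma_{j_0\ldots j_l}$, since every nonconstant monomial in $U+\sqrt{-1}\,U'$ has mean zero. By Hölder's inequality, its second moment is at most $(Cr)^r$.

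Let $n$ be the smallest number of subjects in which a set of $r$ modalities is recorded. Define $\breve\sigma_{j_0\ldots j_l}$ as the median of the means of this statistic over $\lceil Cr\log p\rceil$ equal groups of available subjects. There are at most $r(p+1)^r$ moments. By the inequalities of Chebyshev and Hoeffding and a union bound, all errors are at most $(Cr)^{r/2}\sqrt{(\log p)/n}$ with probability at least $0.9$.

On this event, the gradient of \eqref{poly} differs from its population version by at most $r$ times this bound, in the max norm and uniformly over $\|b\|_1\le1$. For large $C_0$, the difference is at most $r^{-2\gamma}$.

Put $e=\|\eta_{\breve\beta}-\eta_\beta\|_{L^2(P)}$. Stationarity in the direction $\beta-\breve\beta$, followed by \eqref{jackson} and the monotonicity of $G$, gives
\[
2r^{-2\gamma}\ge\E\Big[(\eta_\beta-\eta_{\breve\beta})(X)\sum_{l<r}c_l(Y)\eta_{\breve\beta}(X)^l\Big]\ge e^2/C-Cr^{-\gamma}e,
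\]
where the expectation is over a new observation. Thus $e\le Cr^{-\gamma}$.

\textbf{Lower bound.} Let $T\notin\cS$ have $r+1$ elements, and pick a predictor $j_k$ in each modality $k\in T$. Let $X$ be uniform on $[-1,1]^p$, and put
\[
s(x)=\frac1{2(r+1)}\sum_{k\in T}x^{(j_k)},\qquad\omega=2\pi(r+1).
\]
Under the first law, $Y=s(X)+\varepsilon$. Here $\varepsilon$ is an independent Gaussian variable with unit variance, whose mean is chosen so that $\E\psi(\varepsilon,0)=0$. Let $\pi_0(y\mid x)$ be the conditional density of $Y$.

Let $\kappa=1$ for quantiles and $\kappa=2$ for expectiles, so that $\gamma=\alpha+\kappa$. The $\kappa$th distributional derivative of $\psi(\cdot,\eta)$ is a point mass at $\eta$ times a constant $c_\psi$, equal to $1$ or $2\tau-1$ respectively. Take a smooth $\chi$ that is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. For $0<\delta\le1/2$, put
\[
g(y,x)=\partial_y^\kappa\big[\chi(y)\cos\{\omega(y-s(x)-\delta)\}\big],\qquad
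\pi_1=\pi_0-\frac{(-1)^\kappa\,\E\psi(\varepsilon,\delta)}{c_\psi}\,g .
\]
We have $\int g\,dy=0$. Integration by parts gives $\int\psi(y,s(x)+\delta)g(y,x)\,dy=(-1)^\kappa c_\psi$. Hence $\pi_1$ satisfies \eqref{model} with linear predictor $s(x)+\delta$.

Also $|\E\psi(\varepsilon,\delta)|\le\delta$ and $\|g(\cdot,x)\|_{C^\alpha}\le C\omega^\gamma$, while $\pi_0$ is bounded below on $[-2,2]$. Take $\delta$ to be a small constant times $\omega^{-\gamma}$. Then $\pi_1$ is a density and both laws lie in $\mathcal P$.

The integral of $g$ over any one $x^{(j_k)}\in[-1,1]$ is zero, since the cosine runs through a full period. Every $S\in\cS$ omits some $k\in T$. So the two laws generate identically distributed data. Their linear predictors are at distance $\delta$, and any estimator errs by at least $\delta/2$ with probability at least $1/2$ under one of them.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
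For this design, \eqref{alloc} says that $|W_j|\ge K-r+d_j$ for every $j$. So a form can be allocated if and only if $N(K-r)+d\le K$. It can spare any prescribed modality if and only if $N(K-r)+d\le K-1$. The first inequality at $r$ implies the second at $r+1$. This proves the opening claims. The limit in (i) follows from the formula for $r^*$.

For (ii), when $K\ge4$ the inequality $N(K-2)+d\le K-1$ holds exactly when $N=1$ and $d\le1$. The single exponential can be absorbed into $a$.

For mean regression, a form expresses $F=(aF)/a$ as a ratio of two elements of $\cE$. If $N=1$, then $F$ is rational, which a distribution function on $\R$ cannot be. This gives the inequality in (iii). For odd $K$, equality forces $N=2$ and $d=0$, so $F$ is a Möbius function of $e^{\lambda\eta}$. Since $F$ is not periodic, we may take $\operatorname{Re}\lambda>0$. The limits of $F$ at $\pm\infty$ then give $F/(1-F)=Ce^{\lambda\eta}$, and positivity makes $\lambda$ real.

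We turn to (iv). Least squares has a form with $(N,d)=(1,1)$ and none with $(1,0)$. The logistic, log-linear and LINEX scores have forms with $(N,d)=(2,0)$. They have none with $N=1$, since $f_2/f_1$ is not rational.

An entire ratio of exponential polynomials has order at most one. The probit inverse link is entire of order two, and the complementary log-log inverse link is entire of infinite order. The cauchit inverse link is not meromorphic. So these three have no form. The last row was treated after (\textbf{A3}).

Finally, for $N\ge2$, the inverse link $F=(1+e^{-\eta})^{-(N-1)}$ has a form with $N$ exponents and $d=0$. In any of its forms, $a\in\cE$ must vanish to order at least $N-1$ at the infinitely many poles of $F$. Suppose that $a$ has $N'$ exponents. The Wronskian of its $N'$ terms is a nonzero polynomial times an exponential, and it vanishes at each zero of $a$ of order at least $N'$. There are thus only finitely many such zeros, so $N'\ge N$. This gives the third row of the table and shows that every value in (i) occurs.
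\end{proof}

\end{document}
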